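# PAC Learning of Quantum Measurement Classes: A Short Proof of the Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Padakandla and Magner bound the sample complexity of their quantum empirical risk minimization rule, ERM-Q, by the VC dimensions of the blocks of a compatible partition. Their bound has leading constant 8 and no factor $\log(1/\epsilon)$. We prove it by revealing the losses of the selected predictor one at a time and applying the Cauchy–Schwarz inequality to two martingales. The proof needs no covering numbers, maximal inequality or bounded difference inequality. Read literally, the printed statement is false. We prove it after repairs, each justified by a counterexample, keeping the constant 8 and improving the sum of the VC dimensions to their maximum.

## 1 INTRODUCTION

How many samples does empirical risk minimization (ERM) need? For Boolean functions, the VC dimension answers this question. When features are quantum states and predictors are measurements, one must also ask which predictors can be tested on the same sample. [Padakandla and Magner, 2022], henceforth PM, address both questions. For a loss with values in $[A,B]$, their Theorem 1 asserts that ERM-Q has sample complexity

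$$N(\epsilon,\delta)\le\min_{(\mathscr B_1,\dots,\mathscr B_t)}\frac{8\big((B-A)\log(t/\delta)+B^2\sum_{i=1}^t\mathsf{VC}(\mathscr B_i)\big)}{\epsilon^2},\tag{1}$$

where the minimum is over partitions of the concept class into jointly measurable blocks. This note gives a short proof.

**Where the difficulty lies:** For orthogonal states and 0–1 loss, (1) says that classical ERM learns a class of VC dimension $d$ from $8(d+\log(1/\delta))/\epsilon^2$ samples. The argument of PM combines bounded differences, symmetrization and Massart's lemma. It ends, in their Eq. (56), with the logarithm of a growth function, which can be of order $d\log(n/d)$. The known way to reduce this to $d$ adds a packing bound and a chain of nets, and gives much larger constants. We know of no earlier proof that attains the constant 8, even classically.

**Our approach:** We hide the training points at randomly marked positions among fresh points. Overfitting then becomes a covariance between the marks and the losses of the selected predictor. We reveal these losses one by one. The entropy revealed so far bounds what we know about the marks, and its latest increment bounds the variance left in the losses. The Sauer–Shelah lemma controls both, through a single integral.

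**Prior Work:** Related work falls into three groups. The first concerns measurement classes. The model originates in [Heidari et al., 2021]. [Magner and Padakandla, 2023] show that ERM can fail under random outcomes and that (1) is often infinite; our Lemma 1 is in the same spirit. That paper and [Heidari and Szpankowski, 2024] obtain bounds for other learning rules.

The second group removes the logarithm from the classical bound by packing and chaining [Dudley, 1978, Talagrand, 1994, Haussler, 1995]. See [Alon et al., 2026] for a current account. A recent explicit calculation along these lines bounds the Rademacher complexity by $35\sqrt{d/n}$ [Zhang, 2026].

The third group is closest to our method. Mutual information bounds selection bias [Russo and Zou, 2016, Xu and Raginsky, 2017], and [Steinke and Zakynthinou, 2020] combine it with a supersample and the Sauer–Shelah lemma. Chained versions [Asadi et al., 2018, Zhou et al., 2022] recover the rate $\sqrt{d/n}$ once covering bounds are supplied. Our martingale is also a form of chaining, with conditional expectations in place of nets. We borrow three further ideas:

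- Revealing coordinates to reduce conditional variance appears in [Haussler, 1995], and with entropy as the potential in [Montanari, 2008, Raghavendra and Tan, 2012].
- Conditioning on the bad event to obtain a tail bound follows [Marton, 1986].
- Enlarging the ghost sample to improve constants follows [Devroye, 1982].

**Notation:** Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. For a sample $U_1,\dots,U_n$ from $P$, we let $Pf\triangleq\mathbb E f(U_1)$ and $P_nf\triangleq\frac1n\sum_jf(U_j)$ for each function $f$. ER stands for empirical risk.

## 2 MODEL AND PROBLEM STATEMENT

Let $\mathcal X$ be a set of features and $\mathcal Y$ a finite set of labels. Feature $x$ is encoded in a density operator $\rho_x$ on a finite-dimensional Hilbert space $\mathcal H$. We take $\mathcal H$ to be spanned by the supports of the $\rho_x$. Compressing measurements to this span changes no outcome probability.

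A predictor is a POVM $\mathcal M=\{M_y:y\in\mathcal Y\}$, that is, a family of positive operators summing to the identity. A concept class $\mathcal C$ is a set of predictors. Fix a loss $l:\mathcal Y^2\to[A,B]$ with $0\le A<B$, and let $L\triangleq B-A$. The true risk under a distribution $p$ on $\mathcal X\times\mathcal Y$ is

$$l_p(\mathcal M)\triangleq\mathbb E_{(X,Y)\sim p}\sum_{z\in\mathcal Y}\operatorname{tr}(\rho_XM_z)\,l(Y,z).$$

The learner receives $n$ systems in the states $\rho_{X_j}$ and their labels $Y_j$, where the pairs $(X_j,Y_j)$ are drawn independently from $p$.

**Defn 1.** *Let $\epsilon>0$ and $0<\delta<1$. A rule $(\epsilon,\delta)$-learns $\mathcal C$ from $n$ samples if, for every $p$, its output has true risk at most $\inf_{\mathcal M\in\mathcal C}l_p(\mathcal M)+\epsilon$ with probability at least $1-\delta$.*

## 3 COMPATIBLE POVMS AND THE ERM-Q RULE

**Defn 2.** *A set $\mathscr B$ of predictors is compatible if there are a finite POVM $\{G_w\}$ and stochastic matrices $\alpha^{\mathcal M}$ such that $M_y=\sum_w\alpha^{\mathcal M}(y|w)G_w$ for all $\mathcal M\in\mathscr B$ and $y\in\mathcal Y$. A compatible partition of $\mathcal C$ is a partition into finitely many compatible blocks.*

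The rule of PM is as follows.

**Algorithm 1: ERM-Q**

1. Choose a compatible partition, and divide the samples among its blocks.
2. Measure each sample with the POVM $\{G_w\}$ of its block.
3. For each $\mathcal M$ in that block, independently pass the outcome through $\alpha^{\mathcal M}$ to obtain a prediction. The ER of $\mathcal M$ is its average loss on the samples of the block.
4. Return a predictor of least ER.

PM leave the partition in step 1 unspecified. Unless stated otherwise, we take one with the fewest blocks.

## 4 THE UPPER BOUND ON SAMPLE COMPLEXITY

### 4.1 VC Dimension and the Main Theorem

**Defn 3.** *For $\underline x\in\mathcal X^r$, whose entries may repeat, the set of reachable label strings is*

$$\theta(\mathscr B,\underline x)\triangleq\Big\{\underline z\in\mathcal Y^r:\ \prod_{j=1}^r\operatorname{tr}(\rho_{x_j}M_{z_j})>0\text{ for some }\mathcal M\in\mathscr B\Big\}.$$

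*We let $\mathsf{VC}(\mathscr B)$ be the supremum of the $r\ge0$ for which $|\theta(\mathscr B,\underline x)|\ge2^r$ for some $\underline x\in\mathcal X^r$.*

**Theorem 1.** *For every compatible partition $\mathscr B_1,\dots,\mathscr B_t$ of $\mathcal C$, ERM-Q $(\epsilon,\delta)$-learns $\mathcal C$ from any number of samples*

$$n\ge\frac{8L^2\big(\log(t/\delta)+\max_i\mathsf{VC}(\mathscr B_i)\big)}{\epsilon^2}.\tag{2}$$

**Remark 1.** Since $L\le B$, Theorem 1 gives (1) whenever $B-A\le1$, with sample sizes rounded up as usual. For wider loss ranges it gives (1) with $(B-A)^2$ in place of $B-A$.

There are three other differences from the printed statement. We count label strings, as PM's proof does, although their Defn. 5 counts whole arrays of outcomes. We ask for at least $2^r$ strings where they ask for $|\mathcal Y|^r$, which is the same condition for binary labels. We also discard the part of $\mathcal H$ that no state occupies. Sec. 5 shows that undoing any one of these four changes makes (1) false.

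The proof also applies when the partition is prescribed and the outcomes are random. Call $(z_{\mathcal M})_{\mathcal M\in\mathscr B}$ a *column* of a block if, for some $x$ and $w$, we have $\operatorname{tr}(\rho_xG_w)>0$ and $\alpha^{\mathcal M}(z_{\mathcal M}|w)>0$ for every $\mathcal M$. Let $d(\mathscr B)$ be the supremum of the $r$ for which some $r$ columns form an array with at least $2^r$ distinct rows. Then $d(\mathscr B)\le\min\{\mathsf{VC}(\mathscr B),\log_2|\mathscr B|\}$.

**Theorem 2.** *Run ERM-Q on any prescribed compatible partition into countable blocks $\mathscr B_1,\dots,\mathscr B_t$. It $(\epsilon,\delta)$-learns $\mathcal C$ if each block $\mathscr B_i$ receives*

$$n_i\ge\frac{12L^2\big(\log(t/\delta)+d(\mathscr B_i)\big)}{\epsilon^2}$$

*samples. The supports of the states need not span $\mathcal H$.*

### 4.2 Proof of Theorem 1: Outline

If the right side of (2) is finite, every predictor has a sure outcome on every state, and all blocks can share their samples (Lemma 1). Let $\hat f$ and $f^*$ be the loss functions of the selected predictor and of an optimal one. Conditioned on an event $E$, the mean excess risk is at most $T_1+T_2$, where

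$$T_1\triangleq\mathbb E\big[(P_n-P)f^*\,\big|\,E\big],\qquad T_2\triangleq\mathbb E\big[(P-P_n)\hat f\,\big|\,E\big].\tag{3}$$

The term $T_1$ involves one fixed function. The term $T_2$ is bounded through a covariance inequality (Lemmas 2 and 3). Their sum is at most $\epsilon$ whenever $E$ has probability at least $\delta/t$ and confines the output to one block. Hence no block contributes more than $\delta/t$ to the probability of failure. Appendix A contains the complete proof.

## 5 WHY THE REPAIRS ARE NEEDED

Take the loss $L\cdot\mathbb 1_{\{y\ne z\}}$, with $L=1$ unless stated otherwise, and let $\epsilon=L/10$ and $\delta=1/10$. Let $\mathcal C_r$ consist of all Boolean functions on $r$ orthogonal pure states, encoded as diagonal projective measurements.

Any learner needs more than $r/2$ samples for $\mathcal C_r$. Otherwise, uniform features and a uniformly random target give expected risk at least $L/4$, whereas learning gives at most $\epsilon+\delta L=L/5$.

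**Ex. 1 (Arrays).** A deterministic class has exactly one reachable array on each tuple of features. Counting arrays thus gives $\mathsf{VC}(\mathcal C_r)=0$, and (1) stays bounded as $r\to\infty$.

**Ex. 2 (More labels).** Add a third label that no member of $\mathcal C_r$ predicts. Requiring all label strings to be reachable again gives $\mathsf{VC}(\mathcal C_r)=0$.

**Ex. 3 (Scale).** Partition $\mathcal C_r$ into singletons. Then (1) is at most $800\log(10\cdot2^r)/L$, which tends to $0$ as $L\to\infty$.

**Ex. 4 (Unused dimensions).** Add a summand $\mathbb C^2$ to $\mathcal H$ that no state occupies. Extend the members of $\mathcal C_r$ to it by pairwise non-commuting projective measurements. Compatible projective measurements commute [Heinosaari et al., 2008], so all blocks must be singletons. ERM-Q then needs $2^r$ samples just to define its ERs, while (1) is $O(r)$. The same count shows that a prescribed partition must pay for each block, as in Theorem 2.

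Finally, the tuples $\underline x\in\mathcal X^r$ in PM's definition must be allowed to have repeated entries.

**Ex. 5 (Repetitions).** Take a single feature whose label is always $0$. Let the predictors be coins. One outputs $1$ with probability $1/4$, and countably infinitely many others do so with probabilities in $[1/2,3/4]$. Without repetitions the VC dimension would be $1$. Yet some coin of the second kind almost surely has ER zero, so ERM-Q fails with probability at least $1/4$ at every sample size. This is the kind of failure identified in [Magner and Padakandla, 2023].

## 6 CONCLUSION, FUTURE WORK

The sample complexity bound for ERM-Q, including its constant, follows from one covariance inequality for random bits. We have not optimized that inequality. It would be interesting to find its best constant, and the best constant in (2).

# Supplementary Material

## A COMPLETE PROOF OF THEOREM 1

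The textbook facts used below are stated in Appendix C.

### A.1 Finite VC Dimension Lets the Blocks Share Samples

**Lemma 1.** *Suppose every $\mathsf{VC}(\mathscr B_i)$ is finite. Then each $\mathcal M\in\mathcal C$ has a sure outcome $c_{\mathcal M}(x)$ on each $\rho_x$, and $\mathcal C$ is finite and compatible.*

*Proof.* If $\mathcal M$ had two possible outcomes on $\rho_x$, then at least $2^r$ strings would be reachable from $(x,\dots,x)\in\mathcal X^r$ for every $r$. So its outcome is sure. By positivity, $M_y$ vanishes on the support of $\rho_x$ for $y\ne c_{\mathcal M}(x)$, and the remaining operator acts there as the identity.

Let $w(x)\triangleq(c_{\mathcal M}(x))_{\mathcal M\in\mathcal C}$. For each pattern $w$ that occurs, let $V_w$ be the span of the supports of the $\rho_x$ with $w(x)=w$. On $V_w$, the operator $M_y$ acts as the scalar $\mathbb 1_{\{w_{\mathcal M}=y\}}$. Two different spaces $V_w$ lie in different eigenspaces of some $M_y$, so they are orthogonal. Since they span $\mathcal H$, their projectors $G_w$ form a finite POVM, and $M_y=\sum_{w:\,w_{\mathcal M}=y}G_w$. ∎

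### A.2 A Covariance Inequality

**Lemma 2.** *Let $\xi=(\xi_1,\dots,\xi_N)$ consist of independent bits, and let $S$ be a random variable with $I(\xi;S)\le\Lambda$. Let $h\in\{0,1\}^N$ be a random vector that, given $S$, lies in a set of VC dimension at most $d$, where $d\ge1$. Then*

$$\Big(\sum_{j=1}^N\operatorname{Cov}(\xi_j,h_j)\Big)^2\le0.158\,N\,(5.8d+\Lambda-1).$$

*Proof.* Renumber the pairs $(\xi_j,h_j)$ greedily, so that for all $m$ and $j$,

$$\eta_m\triangleq H(h_m\mid S,h_1,\dots,h_{m-1})\ \ge\ H(h_j\mid S,h_1,\dots,h_{m-1}).$$

The chain rule and Fact 1 give

$$s_m\triangleq\eta_1+\dots+\eta_m=H(h_1,\dots,h_m\mid S)\le d\log\frac{e(m+d)}d-1.\tag{4}$$

Let $R_0$ be constant and let $R_m\triangleq(S,h_1,\dots,h_m)$ for $m\ge1$. The explained variance of $\xi$ and the unexplained variance of $h$ are

$$a_m\triangleq\sum_j\operatorname{Var}\big(\mathbb E[\xi_j\mid R_m]\big),\qquad v_m\triangleq\sum_j\mathbb E\operatorname{Var}(h_j\mid R_m).$$

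We have $a_0=v_N=0$ and $v_0\le N/4$. For $m\ge1$, Fact 2 and the greedy order give

$$a_m\le\frac{I(\xi;R_m)}2\le\frac{\Lambda+s_m}2,\qquad v_m\le\frac{N\eta_m}{4\log2}.\tag{5}$$

Consider the vector martingales $\mathbb E[\xi\mid R_m]$ and $\mathbb E[h\mid R_m]$. The second ends at $h$, and increments at different times are orthogonal. The total covariance is therefore the sum over $m$ of the expected inner products of their $m$-th increments. These increments have mean squared norms $a_m-a_{m-1}$ and $v_{m-1}-v_m$. For any positive weights $\tau_m$, Cauchy–Schwarz gives

$$\Big(\sum_j\operatorname{Cov}(\xi_j,h_j)\Big)^2\le\Big(\sum_{m=1}^N\frac{a_m-a_{m-1}}{\tau_m}\Big)\Big(\sum_{m=1}^N\tau_m(v_{m-1}-v_m)\Big).\tag{6}$$

Take $\tau_m\triangleq\sqrt{16d+m-1}$ for $m\le N$, and put $\tau_{N+1}\triangleq\infty$. Both factors are controlled by $J\triangleq\sum_{m=1}^N\eta_m/\tau_m$. Summing by parts, and using (4) with $m+d\le\tau_m^2$, we get

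$$J=\sum_{m=1}^Ns_m\int_{\tau_m}^{\tau_{m+1}}\frac{\mathrm d\tau}{\tau^2}\le\int_{4\sqrt d}^\infty\Big(d\log\frac{e\tau^2}d-1\Big)\frac{\mathrm d\tau}{\tau^2}=\frac{(3+\log16)d-1}{4\sqrt d}\le\frac{5.8d-1}{4\sqrt d}.$$

Now sum each factor of (6) by parts and apply (5). The first factor equals

$$\sum_{m=1}^Na_m\Big(\frac1{\tau_m}-\frac1{\tau_{m+1}}\Big)\le\frac12\Big(\frac\Lambda{\tau_1}+J\Big)\le\frac{5.8d+\Lambda-1}{8\sqrt d}.$$

Since $\tau_{m+1}-\tau_m\le1/(2\tau_m)$ for $m<N$, the second factor equals

$$\tau_1v_0+\sum_{m=1}^{N-1}(\tau_{m+1}-\tau_m)v_m\le N\sqrt d+\frac{NJ}{8\log2}\le1.262\,N\sqrt d.$$

Multiplying the two bounds proves the lemma. ∎

### A.3 Bounding the Terms $T_1$ and $T_2$

We say that a class $\mathcal F$ of $[A,B]$-valued functions has *threshold dimension* at most $d$ if, for each $s$, the Boolean class $\{\mathbb 1_{\{f>s\}}:f\in\mathcal F\}$ has VC dimension at most $d$.

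**Lemma 3.** *Let $U_1,\dots,U_n$ be independent with law $P$, and let $E$ be any event of probability at least $e^{-\Lambda}$.*

*(a) For a fixed $[A,B]$-valued function $f$,*

$$\big|\mathbb E[(P-P_n)f\mid E]\big|\le L\sqrt{\Lambda/(2n)}.$$

*(b) Let $\hat f$ be a random member of a countable class of threshold dimension at most $d$, depending on the sample in any way. Then*

$$\mathbb E[(P-P_n)\hat f\mid E]\le L\sqrt{(7.25d+1.25\Lambda)/n}.$$

*Proof.* (a) Let $Z=\pm(P-P_n)f$. For $\lambda>0$, Jensen's inequality and Fact 3 give

$$e^{\lambda\mathbb E[Z\mid E]}\le e^\Lambda\,\mathbb Ee^{\lambda Z}\le e^{\Lambda+\lambda^2L^2/(8n)}.$$

Take logarithms and optimize over $\lambda$.

(b) Since $f=A+\int_A^B\mathbb 1_{\{f>s\}}\,\mathrm ds$, it suffices to treat Boolean classes, with $L=1$. If $d=0$, the class has one member and (a) applies. So let $d\ge1$. Denote the left side by $g$; we may assume $0<g\le1$.

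Using fresh randomness, mark each of $N=3n$ positions independently with probability $1/3$, and let $\xi_j$ indicate a mark at position $j$. Put $k\triangleq\min\{n,\sum_j\xi_j\}$. Shuffle the sample uniformly and plant its first $k$ points at the first $k$ marked positions. Fill all other positions with fresh draws from $P$. Call the resulting sequence $S$, and let $h_j\triangleq\hat f(S_j)$. Given $\xi$, the sequence $S$ has law $P^N$.

From now on, condition on $E$. The marks keep their law and remain independent of the sample and $\hat f$. Given $\xi$, the law of $S$ now has density at most $e^\Lambda$ with respect to $P^N$, so

$$I(\xi;S)\le\mathbb E\,D\big(P_{S|\xi}\,\|\,P^N\big)\le\Lambda.$$

Thus Lemma 2 applies. Given $\xi$, the variable $h_j-P\hat f$ has mean $-g$ at a planted position and mean $0$ elsewhere. Hence

$$\sum_j\operatorname{Cov}(\xi_j,h_j)=\mathbb E\sum_j\big(\xi_j-\tfrac13\big)(h_j-P\hat f)=-\tfrac23\,g\,\mathbb Ek.$$

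With $K\triangleq5.8d+\Lambda-1$, Lemma 2 gives $g\,\mathbb Ek\le\sqrt{1.07\,nK}$. The number of marks has mean $n$ and variance $2n/3$, so

$$\mathbb Ek=n-\tfrac12\,\mathbb E\Big|\sum_j\xi_j-n\Big|\ge n-\sqrt{n/6}.$$

Using $g\le1$ and then Cauchy–Schwarz, we conclude that

$$g\sqrt n\le\sqrt{1.07K}+\sqrt{1/6}\le\sqrt{(1.07+1/6)(K+1)}\le\sqrt{7.25d+1.25\Lambda}.\qquad∎$$

### A.4 Combining the Bounds

Let $d\triangleq\max_i\mathsf{VC}(\mathscr B_i)$, which we may assume finite, and let $\Lambda\triangleq\log(t/\delta)$. By Lemma 1, ERM-Q uses a single block, and the prediction of $\mathcal M$ on sample $j$ is almost surely $c_{\mathcal M}(X_j)$. Set $P=p$ and $f_{\mathcal M}(x,y)\triangleq l(y,c_{\mathcal M}(x))$. Then $\mathcal M$ has ER $P_nf_{\mathcal M}$ and true risk $Pf_{\mathcal M}$.

Each class $\{f_{\mathcal M}:\mathcal M\in\mathscr B_i\}$ has threshold dimension at most $d$. Indeed, $2^r$ threshold patterns on $r$ labeled points require at least $2^r$ different strings of predictions.

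Let $\hat f$ and $f^*$ be the loss functions of the output and of an optimal predictor. Let $E_i$ be the event that the output lies in $\mathscr B_i$ and $P\hat f>Pf^*+\epsilon$. Since $P_n\hat f\le P_nf^*$, on $E_i$ we have

$$\epsilon<(P_n-P)f^*+(P-P_n)\hat f.$$

Suppose $\Pr(E_i)\ge\delta/t=e^{-\Lambda}$. Taking $E=E_i$ in (3) gives $\epsilon<T_1+T_2$. Only the values of $\hat f$ on $E_i$ matter, so Lemma 3 applies with the class of $\mathscr B_i$. Together with $(a+b)^2\le11a^2+1.1b^2$, it yields

$$\frac{n\epsilon^2}{L^2}<\Big(\sqrt{\Lambda/2}+\sqrt{7.25d+1.25\Lambda}\Big)^2\le7.975\,d+6.875\,\Lambda.$$

This contradicts (2). Hence $\Pr(E_i)<\delta/t$ for every $i$, and a union bound proves Theorem 1. ∎

## B PROOF OF THEOREM 2

Each sample of block $i$ produces a pair $U=(Y,(Z_{\mathcal M})_{\mathcal M\in\mathscr B_i})$, consisting of a label and, almost surely, a column. These pairs are independent and identically distributed within the block. The function $f_{\mathcal M}(U)\triangleq l(Y,Z_{\mathcal M})$ has mean $l_p(\mathcal M)$, and its sample average is the ER of $\mathcal M$. By the count used in A.4, these functions have threshold dimension at most $d(\mathscr B_i)$.

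Fix any $\mathcal M^*\in\mathcal C$. Let $E_i$ be the event that the output lies in $\mathscr B_i$ and has true risk above $l_p(\mathcal M^*)+\epsilon$. Suppose $\Pr(E_i)\ge\delta/t$. Argue as in A.4, applying Lemma 3(a) to the samples of the block containing $\mathcal M^*$ and Lemma 3(b) to those of $\mathscr B_i$. This gives the contradiction

$$\epsilon<\Big(\sqrt{1/24}+\sqrt{7.25/12}\Big)\epsilon<0.99\,\epsilon.$$

So the output has true risk above $l_p(\mathcal M^*)+\epsilon$ with probability at most $\delta$. Letting $l_p(\mathcal M^*)$ decrease to its infimum completes the proof. ∎

## C TOOLS AND PREREQUISITES

**Fact 1** (Sauer–Shelah lemma [Sauer, 1972]). *A subset of $\{0,1\}^m$ of VC dimension at most $d$ has at most $\sum_{i\le d}\binom mi$ elements.*

For $d\ge1$, Vandermonde's identity and $\log d!\ge\int_1^d\log u\,\mathrm du$ give the form used in (4):

$$\sum_{i\le d}\binom mi\le\binom{m+d}d\le\frac{(m+d)^d}{d!}\le\frac1e\Big(\frac{e(m+d)}d\Big)^d.$$

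**Fact 2.** *For any random variable $R$, independent bits $\xi_1,\dots,\xi_N$ and any bit $b$,*

$$\sum_j\operatorname{Var}\big(\mathbb E[\xi_j\mid R]\big)\le\tfrac12I(\xi;R),\qquad\mathbb E\operatorname{Var}(b\mid R)\le\frac{H(b\mid R)}{4\log2}.$$

The first inequality combines Pinsker's inequality, $D(\mathrm{Ber}(q)\|\mathrm{Ber}(q'))\ge2(q-q')^2$, with $\sum_jI(\xi_j;R)\le I(\xi;R)$. The latter follows from independence and the subadditivity of entropy; see [Boucheron et al., 2013, Chap. 4]. For the second, a bit of mean $(1+u)/2$ has variance $(1-u^2)/4$ and entropy

$$\log2-\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}\ge(1-u^2)\log2.$$

**Fact 3** (Hoeffding's lemma [Boucheron et al., 2013, Lemma 2.2]). *If $V$ takes values in an interval of length $L$, then $\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2L^2/8}$ for all real $\lambda$.*
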